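# Certifying the Stationary Distribution, *Locally*

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee, Ozdaglar and Shah gave a local algorithm that can establish that a state of a Markov chain (MC) has small stationary probability. They also showed that a bounded neighborhood cannot, in general, establish that the probability is large. A Lyapunov function can, and each state checks its own drift inequality by looking only at its neighbors. We determine how many bits per state such a certificate needs.

Consider an irreducible $n$-state MC whose transition probabilities are rationals with $\mathrm{poly}(n)$ bits. Whatever its mixing time, it has a Lyapunov function with $O(\log n\,\log(n/\epsilon))$ bits per state that bounds a chosen stationary probability from below within a factor $1+\epsilon$. For $2^{-n^{1/4}}\le\epsilon\le1$, no state-by-state encoding of Lyapunov values does better, even for a single queue. For certifying the whole stationary distribution with $2^{-n}\le\epsilon\le 1/n$, the same length is optimal among all verifiers of constant radius. As a by-product, we approximate the values of simple stochastic games in quasi-polynomial time.

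## 1 Introduction

Local methods estimate the stationary probability $\pi_i$ of one state without solving for the whole distribution. The method of Lee, Ozdaglar and Shah [1] samples truncated return times to $i$ and compares the resulting estimate with a threshold $\Delta$. Its two answers have different standing. The answer "$\pi_i<\Delta$" is reliable for every MC. The answer "$\pi_i>\Delta$" carries an error bound that grows with a local mixing time $Z_{\max}(i)$. Their Clique-Cycle example shows why: most of the mass may lie outside any fixed neighborhood of $i$.

The classical way to rule out distant mass is a Foster–Lyapunov function [2], which [1] assumes in its treatment of countable state spaces. Once such a function is written on the states, each state can check one inequality involving its neighbors. If all checks pass, a lower bound on $\pi_i$ follows with no mixing assumption.

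The mixing time seems to return, however, in the length of the certificate. The optimal Lyapunov function is the expected hitting time of $i$. Rounding it to a fixed grid takes $O(\log(H_i/\epsilon))$ bits per state, where $H_i$ is the maximal hitting time. This is linear in the number $n$ of states even for simple queues.

In this paper, we show that the mixing time can be removed, and we find the exact price up to constants. For transition probabilities with $\mathrm{poly}(n)$ bits and constant accuracy, Lyapunov certificates take $\Theta(\log^2 n)$ bits per state. Thus one fixed set of $n^{O(\log n)}$ real numbers contains the values of a near-optimal Lyapunov function for every such MC, and no set of size $n^{o(\log n)}$ does. The lower bound persists when $\pi_i\ge1/6$ and the certificate is allowed to lose a factor $2^{n^{1/4}}$.

We then allow arbitrary labels and arbitrary local checks, and ask every state to learn its own stationary probability. At relative accuracy $1/n$ the answer is again $\Theta(\log^2 n)$ bits, and the lower bound holds on a fixed graph of degree three.

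The Lyapunov construction rests on two facts. A near-optimal Lyapunov function can be chosen to tolerate a small relative error in each of its *differences*. Also, any $n$ reals can be moved to sums of $O(\log n)$ short floating-point numbers with a small relative error in every difference. The same facts give a quasi-polynomial approximation scheme for simple stochastic games.

**Related Work.** Later sampling algorithms retain a dependence on the mixing time. The extended version of [1] uses $\tilde O(t_{\rm mix}/(\pi_i\epsilon^2))$ steps. Bressan, Peserico and Pretto [4] show that $\Omega(t_{\rm mix}/\pi_i)$ operations can be necessary, and give a faster method for reversible MCs. Sami and Twigg [5] prove two-party communication lower bounds for computing a stationary probability. Bounding stationary expectations by drift inequalities is standard [3], but we know of no earlier mixing-independent polylogarithmic bound on the length of such certificates.

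Our general model is that of proof labeling schemes [6], in approximate form [7]. The closest result there is Korman and Kutten's certification of minimum spanning trees with $O(\log^2 n)$ bits for polynomial weights [8]. Our counting step, Lemma A.3, is an entropy version of an argument for distance and flow labels [9, 10], which [8] also adapts. The reductions from Markov chains to that lemma are ours.

The upper bounds use the known insensitivity of MCs and stochastic games to small relative changes in transition probabilities [11, 12]. Rounding offsets between representatives of nested clusters is an idea from metric compression [13]. The size $n^{\Theta(\log n)}$ parallels that of universal trees for parity games [14, 15]. Iterating over a small universal set, as we do in Section 4, follows Jurdziński and Lazić [14].

## 2 Setup, problem statement & algorithm

Logarithms are base two, and $n\ge2$. An **$(n,L)$-chain** is an irreducible MC on a state space $\Sigma\subseteq\{1,\dots,n\}$ with

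$$P(x,y)=\frac{w(x,y)}{w(x)},\qquad w(x)=\sum_y w(x,y)\le 2^L,$$

where $L\ge1$ and the weights $w(x,y)$ are nonnegative integers. Its stationary distribution is $\pi$. Distinct states are *neighbors* if a transition is possible in at least one direction. We write $PV(x)=\sum_yP(x,y)V(y)$.

A **Lyapunov certificate** for state $i$ is a function $V:\Sigma\to\mathbb R$ with

$$V(i)=0,\qquad PV(x)-V(x)\le-1\quad\text{for all }x\ne i. \tag{1}$$

Since $\sum_x\pi_x(PV(x)-V(x))=0$, condition (1) gives $\pi_iPV(i)\ge1-\pi_i$. Hence

$$\pi_i\ge\frac1{1+PV(i)}.$$

The **loss** of $V$ is $\rho(V)=\pi_i(1+PV(i))\ge1$, the factor by which this bound falls short.

### 2.1 Problem Statement

We consider two problems. In both, a prover who knows the MC writes a label on every state, and every state performs a check. Locality refers to these checks, not to the prover's computation.

**One state, Lyapunov certificates.** A $b$-bit *code* is a list of sets $S_1,\dots,S_n\subset\mathbb R$, each of size at most $2^b$, fixed before the MC is known. The label of $x$ selects $V(x)\in S_x$. How large must $b$ be for every $(n,L)$-chain and every $i$ to have a certificate of loss at most $1+\epsilon$?

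**All states, arbitrary certificates.** In a $b$-bit *scheme of radius $r$*, each state knows $n,L,\epsilon$. It sees the names, $b$-bit labels and transition probabilities within distance $r$. It then rejects or outputs an estimate $\hat\pi_x$. For every $(n,L)$-chain, we require:

- some labeling is accepted by all states;
- whenever all states accept, $|\hat\pi_x-\pi_x|\le\epsilon\pi_x$ for every $x$.

Ordinary floating point does not solve the first problem. Take a queue that drifts toward $i=0$ on its left half and toward the far end on its right half. By inequality (4) below, a certificate of constant loss reaches $2^{\Omega(n)}$ in the middle, while its last increment is positive and $O(1)$. Storing the last two values requires a mantissa of $\Omega(n)$ bits.

### 2.2 Algorithm

The prover builds a short Lyapunov certificate as follows.

---

**Input:** An $(n,L)$-chain, a state $i$, and $\epsilon\in(0,1]$.

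**Initialize:** Set $k=\lceil2(n+1)/\epsilon\rceil$ and $\delta=1/k$.

**Step 1 (Add Slack)** Multiply each weight outside row $i$ by $1$ or $1+\delta$, so as to maximize the sum of the expected hitting times of $i$. Let $R(x)$ be the resulting hitting times, with $R(i)=0$. Let $A$ be their set of values.

**Step 2 (Cluster)** Start with each point of $A$ as a cluster representing itself. Close the gaps between consecutive points in increasing order of length. When a gap $g$ joins two clusters, let $u$ represent the one with fewer points and $u'$ the other, breaking ties arbitrarily. Make $u'$ the parent of $u$ and the representative of the union.

**Step 3 (Round)** For each such merge, choose the integer $e$ with $2^e\le\delta g/n<2^{e+1}$. The *offset* of $u$ is $(1+\delta/2)(u-u')$, rounded to the nearest multiple of $2^e$. Let $\psi(a)$ be the sum of the offsets on the path from $a$ to the root, and put $\phi(a)=\psi(a)-\psi(0)$.

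**Output:** $V(x)=\phi(R(x))$, stored as an unevaluated sum of signed offsets.

---

## 3 Theoretical guarantees

This section states the bounds and explains the main steps. Complete proofs are in the Appendix. All implicit constants are absolute.

### 3.1 Lyapunov certificates for one state

**Theorem 3.1.** *For every $n$, $L$ and $\epsilon\in(0,1]$, there is an explicit set $S\subset\mathbb R$ with*

$$\log|S|=O\big(\log n\,\log(nL/\epsilon)\big)$$

*such that every state of every $(n,L)$-chain has a Lyapunov certificate with values in $S$ and loss at most $1+\epsilon$.*

Step 1 makes the drift inequalities hold even when every upward difference is inflated by $1+\delta$. It changes $\pi_i$ by at most a factor $(1+\delta)^n$, regardless of mixing. Steps 2 and 3 use this slack to shorten the values.

For $2\le L\le\mathrm{poly}(n)$ and $2^{-n^{1/4}}\le\epsilon\le1$, the next theorem matches Theorem 3.1. Its instances are finite versions of the MM1 queue of [1], with state-dependent rates.

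**Theorem 3.2.** *Let $n$ be sufficiently large and $2^{-n^{1/4}}\le\epsilon\le2^{n^{1/4}}$. Consider birth–death chains on at most $n$ arbitrarily named states, with nonzero transition probabilities in $\{\frac13,\frac12,\frac23\}$ and an end state $i$ satisfying $\pi_i\ge\frac16$. If a $b$-bit code gives each such chain a certificate for $i$ of loss at most $1+\epsilon$, then*

$$b=\Omega\Big(\log n\,\log\frac n{\min(\epsilon,1)}\Big).$$

When both ends of the queue are heavy, differences of any good certificate approximate electrical resistances. We hide independent numbers at $\Theta(\log n)$ nested scales of resistance. The labels of two marked states then reveal the number at the largest scale between them.

### 3.2 Arbitrary certificates for all states

**Theorem 3.3.** *For every $n$, $L$ and $\epsilon\in(0,1]$, there is a scheme of radius one with $O(\log n\,\log(nL/\epsilon))$ bits per state. If the MC is promised to be reversible, $O(\log(nL/\epsilon))$ bits suffice.*

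Approximate flow balance at each state is not enough, because rounding errors can exceed the entire flow through a bottleneck. The scheme checks balance across at most $n-1$ cuts, each at its own scale. Every state takes part in $O(\log n)$ of these checks.

**Theorem 3.4.** *Let $n$ be sufficiently large, $2^{-n}\le\epsilon\le1/n$, and $1\le r\le n^{1/4}$. Every scheme of radius $r$ for $(n,n^2)$-chains uses*

$$b=\Omega\Big(\frac{\log n\,\log(1/\epsilon)}r\Big)$$

*bits. This holds even if the names and the neighbor graph are fixed in advance and every state has at most three neighbors.*

For constant radius, this matches Theorem 3.3 throughout the stated range. In that range, non-reversibility costs a factor of order $\log n$ over the reversible upper bound.

## 4 Example application: simple stochastic games

The set in Theorem 3.1 does not depend on the MC, so it remains useful when players control the transitions.

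A *simple stochastic game* [16] has at most $n$ states, including a target. Every other state belongs to Max, Min or chance. At a player's state, that player chooses a successor from a given nonempty set. Chance rows have integer weights summing to at most $2^L$. The value $\mathrm{val}(x)$ is the probability of reaching the target from $x$ under optimal play.

**Theorem 4.1.** *For every such game and $\epsilon\in(0,1]$, a deterministic algorithm computes, in time $(nL/\epsilon)^{O(\log n)}$, a vector $V$ satisfying*

$$\mathrm{val}(x)\le V(x)\le(1+\epsilon)\,\mathrm{val}(x)\qquad\text{for all }x.$$

The algorithm is value iteration, with each update rounded up to the next element of a fixed set. No discounting or stopping assumption is needed. For comparison, Ludwig's exact algorithm takes randomized subexponential time [17]. Theorem 4.1 does not give exact values in quasi-polynomial time, since those may require exponentially small $\epsilon$. We present it as a by-product and make no priority claim for it.

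## 5 Summary

Short, locally checked labels supply the guarantee that the algorithm of [1] cannot give, without any mixing assumption. For finite MCs with polynomial-length probabilities, and in the accuracy ranges above, the optimal length is $\Theta(\log n\,\log(n/\epsilon))$. This holds both for Lyapunov certificates of one probability and for arbitrary constant-radius certificates of all probabilities.

Two cases remain open for arbitrary verifiers: certifying only one state, and certifying all states to constant accuracy. Our upper bounds cover both, but our lower bounds do not.

## Appendix: Proofs

### A.1 Three lemmas

**Lemma A.1** (cf. [11, 12]). *Let $w\le w'\le(1+\delta)w$ be nonnegative weight matrices on at most $n$ states, and normalize their rows to obtain two MCs. Their probabilities of reaching a given target from a given state agree within a factor $(1+\delta)^n$. If they are irreducible, so do their stationary probabilities.*

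*Proof.* We use the tree and forest formulas [19, Chapter 6, §3], in which the weight of a forest is the product of its edge weights.

The probability $\pi_x$ is proportional to $w(x)$ times the total weight of spanning trees directed toward $x$. For reachability, take as roots the target and all states that cannot reach it. The probability of reaching the target from $x$ is the weighted fraction of spanning forests with these roots in which $x$ leads to the target.

Both quantities are ratios of polynomials in the weights, of degree at most $n$ and with nonnegative coefficients. Passing to $w'$ multiplies the numerator and denominator by factors in $[1,(1+\delta)^n]$. ∎

Let $S(n,\delta,K)$ be the set of sums of $2\lfloor\log n\rfloor$ numbers $m2^e$, where $m,e$ are integers with

$$|m|\le4n^2/\delta,\qquad |e|\le K+\log(n/\delta)+1.$$

For $K\ge1$, we have $\log|S(n,\delta,K)|=O(\log n\,\log(nK/\delta))$.

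**Lemma A.2.** *Let $0<\delta\le1$. Let $A\ni0$ be a set of at most $n$ reals whose nonzero distances lie in $[2^{-K},2^K]$. The map $\phi$ of Steps 2 and 3 takes values in $S(n,\delta,K)$, has $\phi(0)=0$, and satisfies*

$$a'-a\le\phi(a')-\phi(a)\le(1+\delta)(a'-a)\qquad\text{for all }a<a'\text{ in }A. \tag{2}$$

*Proof.* When a gap $g$ is closed, every gap in the new cluster is at most $g$. Thus $|u-u'|\le ng$. Since $2^e>\delta g/(2n)$, the offset has mantissa at most $3n^2/\delta+1$ in absolute value, and its exponent is in the allowed range. Its rounding error is at most $\delta g/(2n)$.

A representative acquires a parent only when its cluster at least doubles. Every path to the root therefore has at most $\lfloor\log n\rfloor$ offsets, so $\phi(a)\in S(n,\delta,K)$.

Let $a<a'$ be consecutive, with gap $g$. Once this gap is closed, they have a common representative, and all later offsets cancel in $\phi(a')-\phi(a)$. Without rounding, the remaining offsets would telescope to $(1+\delta/2)g$. There are at most $n$ of them, all created at gaps of length at most $g$. Their total error is at most $\delta g/2$. This proves (2) for consecutive points, and summing proves it in general. ∎

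**Lemma A.3** (after [9, 10]). *In a complete binary tree of height $h$, let the internal nodes carry independent variables $U_v$, each of entropy at least $\eta$. Let the leaves carry variables $Y_s$. Suppose that for all distinct leaves $s,t$, the pair $(Y_s,Y_t)$ determines the variable at their lowest common ancestor. Then some $Y_s$ has entropy at least $h\eta/2$.*

*Proof.* Name the leaves by their paths from the root, as strings in $\{0,1\}^h$. For a suffix $c$, let $Y_{*c}$ be the tuple of variables at leaves ending in $c$. Let $\mathcal U_j$ be the tuple of internal variables at depths less than $j$. Define

$$\Phi_j=\sum_{c\in\{0,1\}^{h-j}}H(Y_{*c}\mid\mathcal U_j).$$

Fix $c$ of length $h-j-1$. For each $a\in\{0,1\}^j$, the leaves $a0c$ and $a1c$ have lowest common ancestor $a$. Hence $Y_{*c}$ determines all $2^j$ variables at depth $j$. Subadditivity, the chain rule and independence give

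$$H(Y_{*0c}\mid\mathcal U_j)+H(Y_{*1c}\mid\mathcal U_j)\ \ge\ H(Y_{*c}\mid\mathcal U_j)\ \ge\ 2^j\eta+H(Y_{*c}\mid\mathcal U_{j+1}).$$

Summing over $c$ yields $\Phi_j\ge2^{h-1}\eta+\Phi_{j+1}$. Therefore $\sum_sH(Y_s)=\Phi_0\ge h2^{h-1}\eta$. ∎

### A.2 Proof of Theorem 3.1

Let $P'$ be the chain chosen in Step 1, with stationary distribution $\pi'$. We claim that for every $x\ne i$ and all multipliers $a_y\in\{1,1+\delta\}$,

$$\sum_ya_yP(x,y)\big(R(y)-R(x)+1\big)\le0. \tag{3}$$

Otherwise, use these multipliers in row $x$ to obtain a chain $P''$. Then $R\le1+P''R$ outside $i$, strictly at $x$. Iterating shows that the hitting times of $P''$ are at least $R$, and larger at $x$. This contradicts the choice of $P'$.

After multiplication by $k$, the weights of $P'$ are integers with row sums at most $(k+1)2^L$. By Cramer's rule, the values of $R$ are fractions with a common denominator, and all numerators and the denominator are at most $2^K$. Here $K=O(n(L+\log k))$ depends only on $n,L,\epsilon$. Lemma A.2 therefore applies with $S=S(n,\delta,K)$, which has the stated size.

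Fix $x\ne i$. Take $a_y=1+\delta$ when $R(y)>R(x)$, and $a_y=1$ otherwise. By (2), $V(y)-V(x)\le a_y(R(y)-R(x))$ in both cases. Now (3) gives

$$PV(x)-V(x)\le-\sum_ya_yP(x,y)\le-1.$$

Also $V(i)=0$, so $V$ is a certificate.

Row $i$ was unchanged, so $1+PR(i)$ is the mean return time $1/\pi'_i$. Using $V\le(1+\delta)R$ and Lemma A.1,

$$\rho(V)\le(1+\delta)\frac{\pi_i}{\pi_i'}\le(1+\delta)^{n+1}\le1+\epsilon.\qquad∎$$

### A.3 Proof of Theorem 3.2

**Certificates on a path.** Consider the walk on $0,\dots,N$ with conductance $c_k$ on edge $\{k-1,k\}$ and a loop at each end. Let $i=0$. Let $\mu(x)$ be the total conductance at $x$, counting a loop once, so that $\pi=\mu/\mu(\Sigma)$.

For a certificate $V$, put $I_k=c_k(V(k)-V(k-1))$ and $I_{N+1}=0$. Condition (1) reads $I_k\ge I_{k+1}+\mu(k)$. Thus $I_k-\mu([k,N])$ is nonnegative and nonincreasing in $k$. Since $I_1=\mu(0)PV(0)$, its value at $k=1$ is $(\rho(V)-1)\mu(\Sigma)$. Hence

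$$\mu([k,N])\le I_k\le\mu([k,N])+(\rho(V)-1)\mu(\Sigma). \tag{4}$$

**Heavy ends.** Let $m=\lceil n^{1/4}\rceil$ and $J=m+\lceil\log n\rceil$. At each end, place a loop of conductance $2^J$, followed inward by edges of conductances $2^J,2^{J-1},\dots,2$. The remaining *middle* edges will have conductance at most one.

Each end contributes $Q=5\cdot2^J-4$ to $\mu(\Sigma)$. The middle contributes at most $2n\le\min(1,\epsilon)Q$. Since $\mu(0)=2^{J+1}$ and $n\le2^J$, we have $\pi_0\ge1/6$.

If $\rho(V)\le1+\epsilon$, then (4) gives $Q\le I_k\le(1+4\epsilon)Q$ on each middle edge. For middle states $s<t$, write $\mathrm{res}(s,t)=\sum_{s<k\le t}1/c_k$. Then

$$1\le\frac{V(t)-V(s)}{Q\,\mathrm{res}(s,t)}\le1+4\epsilon. \tag{5}$$

**Blocks.** Every integer $D\ge2$ is the total resistance of a block of $O(\log D)$ edges, as follows. Choose $a$ with $3\cdot2^a-2\le D<6\cdot2^a-2$. The resistances $1,2,\dots,2^a,\dots,2,1$ sum to $3\cdot2^a-2$. The remainder is a sum of at most two copies of $2^a$ and distinct smaller powers of two. Insert each beside an equal resistance.

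Each block begins and ends with resistance one, and adjacent resistances have ratio $\frac12$, $1$ or $2$. Concatenating blocks between the two ends therefore gives transition probabilities in $\{\frac13,\frac12,\frac23\}$.

**The hidden numbers.** Start from $u=2^m$ and repeatedly apply $u\mapsto\lfloor(1+9\epsilon)u\rfloor+1$. Let $\mathcal W$ consist of the terms not exceeding $2^{m^2+m}$. Since $\epsilon u\ge1$, successive ratios lie in $(1+9\epsilon,1+10\epsilon]$. Thus

$$|\mathcal W|\ge\frac{m^2}{\log(1+10\epsilon)}.$$

This is at least $m^2/(15\epsilon)$ for $\epsilon\le1$, and at least $m^2/(m+4)$ otherwise.

Put $h=\lfloor\log m\rfloor$ and $\Lambda=2^{m^2+2m+h}$. Give each internal node $v$ of a complete binary tree of height $h$ an independent uniform $U_v\in\mathcal W$. Traverse the tree in order, from left to right. Each leaf becomes a marked state. Each internal node $v$ of height $j$ becomes a block of resistance $U_v\Lambda^j$ between consecutive marked states.

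This defines the middle of the path. The whole path has $O(m^3\log m)\le n$ states. Give the marked states the same names in all instances.

**Decoding.** Let marked states $s<t$ have lowest common ancestor $v$, of height $j$. Between them lie the block of $v$ and fewer than $2^h$ lower blocks. The lower blocks have total resistance at most

$$2^h\,2^{m^2+m}\Lambda^{j-1}=2^{-m}\Lambda^j.$$

Since $2^{-m}\le\min(1,\epsilon)$, inequality (5) gives

$$U_v\le\frac{V(t)-V(s)}{Q\Lambda^j}\le(1+9\epsilon)U_v.$$

These intervals are disjoint for distinct elements of $\mathcal W$. Fix one coded certificate for each instance. The labels of $s$ and $t$ then determine $U_v$, and Lemma A.3 gives $b\ge\frac h2\log|\mathcal W|$, as required. ∎

### A.4 Proof of Theorem 3.3

Set $\delta=\epsilon/(100n^2)$. Each label contains a positive floating-point number $p_x$, which is the state's output. Define

$$f(x,y)=p_xP(x,y),\qquad \mathrm{net}(C)=\sum_{x\in C,\ y\notin C}\big(f(x,y)-f(y,x)\big).$$

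The *capacity* of an edge $\{x,y\}$ is $\max(f(x,y),f(y,x))$.

The labels will describe a rooted tree on $\Sigma$, whose edges need not be edges of the MC. Let $C_x$ consist of $x$ and its descendants. The checks will establish $|\sum_xp_x-1|\le2\delta$ and, for each non-root $x$, a number $g_x>0$ such that:

- **(a)** some path joins $x$ to its parent using only capacities at least $g_x$;
- **(b)** $|\mathrm{net}(C_x)|\le2\delta g_x$.

**These conditions imply accuracy.** For each non-root $x$, send the signed amount $\mathrm{net}(C_x)$ from its parent to $x$ along a simple path as in (a). This cancels the imbalance at every state, because

$$\mathrm{net}(\{y\})=\mathrm{net}(C_y)-\sum_{x\text{ child of }y}\mathrm{net}(C_x).$$

On each edge, apply the correction to the larger directed flow. The total change is at most $2n\delta$ times that flow. We obtain an exactly balanced flow $f'$ with $(1-2n\delta)f\le f'\le(1+2n\delta)f$.

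Let $\gamma=(1+2n\delta)/(1-2n\delta)$. The MC with weights $f'$ has stationary distribution proportional to its row sums. That distribution is within a factor $\gamma$ of $p/\sum_xp_x$. By Lemma A.1, it is also within a factor $\gamma^n$ of $\pi$. Since $\gamma^{n+1}\le e^{\epsilon/10}$, we get $|p_x-\pi_x|\le\epsilon\pi_x$.

**The honest tree.** Choose $p$ with $|p_x-\pi_x|\le\delta p_x/(4n^2)$. Run Kruskal's algorithm in decreasing order of capacity, keeping a representative for each component.

When an edge of capacity $c$ joins two components, make the smaller component's representative $x$ a child of the other representative. Let $g_x$ be $c$ rounded down to a power of two. The resulting tree has depth at most $\log n$, and $C_x$ is the smaller component at that moment.

The Kruskal tree spans each $C_x$, and its path from $x$ to the parent of $x$ satisfies (a). Every edge leaving $C_x$ has capacity at most $c<2g_x$. The true stationary flow across this cut is balanced, so

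$$|\mathrm{net}(C_x)|\le\frac{\delta}{4n^2}\cdot n^2\cdot2g_x=\frac{\delta g_x}2.$$

**Labels and checks.** State $y$ stores its ancestor list, from the root to $y$, with the associated numbers $g_x$. It checks that the entries are distinct, that the list ends in $y$, and that all its neighbors name the same root. For each listed $x$, it stores and checks the following.

1. *A pointer toward $x$ and a nonnegative integer distance.* Unless $y=x$, the pointer must lead to a neighbor with smaller distance whose list, including the $g$-values, agrees with that of $y$ through $x$.
2. *A capacity bound $\beta_x(y)$, for $y\ne x$.* This power of two must be at most the capacity of the pointer edge. Unless the next state is $x$, it must also be at most that state's bound. If $x$ is the parent of $y$, then $y$ checks $g_y\le\beta_x(y)$.
3. *A partial sum.* For non-root $x$, state $y$ computes its contribution to $\mathrm{net}(C_x)$ from its neighbors' labels and rounds it to the nearest multiple of $\delta g_x/n$. Its partial sum must equal this contribution plus the partial sums of the states pointing to it. State $x$ checks that the total has absolute value at most $\delta g_x$.

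For the root, item 3 instead sums the $p_y$, rounded to multiples of $\delta/n$, and checks that the total is within $\delta$ of one.

Suppose all checks pass. By item 1, every prefix of a list is the list of its last entry. The lists therefore define a rooted tree, and the pointers for $x$ form a spanning tree of $C_x$. Item 2 gives (a). The total rounding error in item 3 is at most $\delta g_x/2$, which gives (b). Normalization follows in the same way.

The honest labeling, with pointers along the Kruskal tree, passes all checks. Its mantissas and partial sums, in the stated units, are integers of size $\mathrm{poly}(n/\epsilon)$. Since $\pi_x\ge2^{-nL}/n$, its exponents have magnitude $O(nL+\log(1/\epsilon))$. Each state thus stores $O(\log n)$ records of $O(\log(nL/\epsilon))$ bits.

**Reversible chains.** Keep only $p$ and one spanning tree for normalization. Check that $f(x,y)\le(1+\delta)f(y,x)$ for all neighbors $x,y$. The honest $p$ passes, and the accuracy argument applies with $f'(x,y)=\min(f(x,y),f(y,x))$. ∎

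### A.5 Proof of Theorem 3.4

**The chains.** Let $h=\lfloor(\log n)/4\rfloor$ and $\kappa=2^{-6n}$. Let $W$ be the largest power of two with $25\epsilon\,6^hW\le1$. Since $6^h\le n^{0.65}\le\epsilon^{-0.65}$, we have $\log W=\Omega(\log(1/\epsilon))$.

Traverse a complete binary tree of height $h$ in order. Create one *column* for each internal node and $2r$ consecutive columns for each leaf. The states are pairs consisting of a column and a *wire* $z\in\{0,1\}^h$. There are at most $3r4^h\le n$ states.

Along each wire, move to each adjacent column with probability $1/4$. The column of an internal node $v$ at depth $j-1$ also has *links of level $j$*. For each $a\in\{0,1\}^{j-1}$ and $c\in\{0,1\}^{h-j}$, these are

$$(a,0,c)\to(a,1,c)\quad\text{with probability }\kappa^j\,u_v(a,c)/W,$$

$$(a,1,c)\to(a,0,c)\quad\text{with probability }\kappa^j.$$

All remaining probability goes to loops. The numbers $u_v(a,c)$ are independent and uniform in $\{W+1,\dots,2W\}$. Let $U_v$ be their tuple in column $v$; it has entropy $2^{h-1}\log W$. Every instance is an $(n,n^2)$-chain on the same graph of maximum degree three.

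**The stationary distribution.** First let $\kappa$ tend to zero. The stationary distribution is rational in $\kappa$, so it has a limit. The limit is stationary for the chain without links, and hence takes a constant value $\nu(z)$ along each wire $z$.

Fix $j$ and $c$, and put $M_\sigma=\sum_a\nu(a,\sigma,c)$ for $\sigma\in\{0,1\}$. Only links of level at least $j$ leave the set of wires $(\cdot,0,c)$. Balance the flow across this cut, divide by $\kappa^j$, and take the limit:

$$M_1=2^{-(j-1)}\sum_{v\text{ at depth }j-1}\ \sum_a\nu(a,0,c)\frac{u_v(a,c)}W. \tag{6}$$

Thus $M_0\le M_1\le2M_0$. Descending from $j=h$, all masses are positive, and each split gives at least a third of the mass to each half. In particular, $\nu(a,0,c)/M_0\ge3^{-(j-1)}$.

Write $q_{j,c}=M_1/M_0\in[1,2]$. The ratios $q$ at levels below $j$ determine the fractions $\nu(a,0,c)/M_0$. By induction in (6), these fractions depend only on links of level below $j$. We obtain:

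> **(S)** If two instances agree on all links of level below $j$, and differ in exactly one level-$j$ number with suffix $c$, then their values of $q_{j,c}$ differ by at least $6^{-h}/W\ge25\epsilon$.

Now return to $\kappa=2^{-6n}$. By the tree formula, $\pi_x$ is proportional to a sum of at most $3^n$ monomials in $\kappa$, each with coefficient in $[4^{-n},2^n]$. All limiting probabilities are positive, so these polynomials have the same lowest degree. Each exceeds its lowest-degree part by a factor at most $1+24^n\kappa\le1+\epsilon$. Hence every $\pi_x$ is within a factor $1+\epsilon$ of its limit.

It follows that, under any accepted labeling, the outputs in the first column determine every $q_{j,c}$ within a factor $1+5\epsilon$.

**Cutting and pasting.** Fix an accepted labeling for every instance. Let $Y_s$ be the tuple of labels in the columns of leaf $s$. Let leaves $s<t$ have lowest common ancestor $v$, at depth $j-1$. We claim that $(Y_s,Y_t)$ determines $U_v$.

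Suppose two instances agree on $(Y_s,Y_t)$ but differ in $u_v(a,c)$. Cut through the middle of the columns of $s$, and likewise for $t$. Let $\Omega$ consist of the states between these cuts on wires with prefix $a$. Between the cuts, column $v$ has level $j$ and all other links have higher level. No link therefore leaves $\Omega$.

Form a hybrid using the second instance's transitions and labels on $\Omega$, and the first instance's elsewhere. This is another chain in our family. A view of radius $r$ that crosses the boundary of $\Omega$ sees only leaf columns on the other side, where the instances agree. Every state therefore has its view from one of the two accepted instances, and accepts.

The first column lies outside $\Omega$, so its outputs are those of the first instance. The values of $q_{j,c}$ in that instance and in the hybrid thus differ by at most

$$2\big((1+5\epsilon)^2-1\big)<25\epsilon.$$

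But $\Omega$ contains no link of level below $j$, and exactly one level-$j$ number with suffix $c$, namely $u_v(a,c)$. This contradicts (S) and proves the claim.

Each $Y_s$ has at most $2r2^hb$ bits. Lemma A.3 gives

$$2r2^hb\ge\frac h2\,2^{h-1}\log W,$$

so $b\ge h\log W/(8r)$. ∎

### A.6 Proof of Theorem 4.1

Let $\mathcal BV$ equal one at the target. At every other state, let it be the maximum, minimum or expectation of $V$ over successors, according to the owner. We use two standard facts [16, 18]. First, $\mathrm{val}$ is the least nonnegative solution of $\mathcal BV\le V$. Second, both players have optimal deterministic strategies that depend only on the current state. These facts also hold for finite Markov decision processes with a reachability objective.

Choose $k,\delta$ as in Section 2.2, and fix such an optimal strategy for Min. Let Max additionally choose multipliers $a_y\in\{1,1+\delta\}$ for the weights at every chance state. Let $R$ be the value of this decision process.

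An optimal strategy produces a reweighting of an MC in which Min plays optimally in the original game. By Lemma A.1, $R\le(1+\delta)^n\,\mathrm{val}$. At each chance state, optimality gives

$$\sum_ya_yP(x,y)(R(y)-R(x))\le0\qquad\text{for all multipliers }a.$$

On the non-target states with $R>0$, the vector $R$ solves a nonsingular integer linear system. As in A.2, Cramer's rule lets us apply Lemma A.2 to the values of $R$ together with zero. We use $S=S(n+1,\delta,K)$, where $K=O(n(L+\log k))$.

Put $V^*=\phi\circ R$. The calculation in A.2 gives $PV^*\le V^*$ at chance states. At the players' states, $\mathcal BV^*\le V^*$ because $\phi$ preserves order. At the target, $V^*=\phi(1)\ge1$. Thus $V^*$ takes values in $S$, and

$$\mathcal BV^*\le V^*,\qquad 0\le V^*\le(1+\delta)^{n+1}\,\mathrm{val}\le(1+\epsilon)\,\mathrm{val}.$$

The algorithm needs only $S$. It starts from $V_0=0$ and sets

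$$V_{t+1}(x)=\min\{s\in S:s\ge\mathcal BV_t(x)\}.$$

By monotonicity and induction, every update is defined and $V_t\le V_{t+1}\le V^*$. Within $n|S|$ rounds, it reaches a fixed point $V$. This point satisfies $\mathcal BV\le V$, so $\mathrm{val}\le V\le V^*$. Finally, $|S|=(nL/\epsilon)^{O(\log n)}$, and its elements have $\mathrm{poly}(n,L,\log(1/\epsilon))$ binary digits. ∎
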